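\documentclass[runningheads]{llncs}
\usepackage{amsmath, amssymb, enumitem, mathtools}
\usepackage[bookmarks, bookmarksnumbered, linktocpage]{hyperref}

\begin{document}

\title{On a Strongly Polynomial Multi-Hop Transfer Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
The transfer algorithm~\cite{jiang} splits a swap among parallel AMMs. The bound in \cite{jiang-wen} covers a single hop and depends on the liquidity heterogeneity $\kappa$ and on a tolerance $\varepsilon$. We give a multi-hop transfer algorithm that finds an \emph{exactly} optimal route through any network of constant-product and concentrated-liquidity pools. It uses $\mathcal{O}(n^2N^7\log^2N)$ arithmetic operations, where $n$ is the number of tokens and $N$ the number of tick ranges, whatever the liquidities, the prices and the trade size. Thus routing across Uniswap v2 and v3 pools is strongly polynomial.
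\end{abstract}

\section{Introduction}
Optimal routing across Automated Market Makers (AMMs) is a convex program \cite{angeris-routing}, and routers solve it approximately \cite{diamandis-routing,prime,xi-moallemi}. For parallel pools, Jiang, Li and Wen \cite{jiang} introduced the transfer algorithm, and Jiang and Wen \cite{jiang-wen} bounded its number of rounds by $\mathcal{O}(N\kappa\log\frac1\varepsilon)$ for $N$ pools. They suspected that the dependence on $\kappa$ is largely spurious, and they noted that tick crossing is a cost which their rate does not see. A multi-hop version is left as future work in \cite{continuation}.

Behind these issues lies one question: can the work of routing be bounded by the size of the market alone? We prove that it can, for any number of hops and with no error. For $n$ tokens and $N$ tick ranges, an optimal route is computed with $\mathcal{O}(n^2N^7\log^2N)$ additions, subtractions, multiplications, divisions and comparisons, on numbers of polynomial size (Theorem~\ref{thm:main}). The network may contain arbitrage cycles. In particular, the optimal output is rational whenever the liquidities and virtual reserves are.

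Routing is a generalized flow problem with concave gains. For that problem, V\'egh's algorithm \cite{vegh-concave} and the recent method of \cite{two-sparse} return approximate solutions. V\'egh also shows how to round to an exact solution for certain rational programs, in time that grows with the bit length of the data. Strongly polynomial algorithms are known for generalized flows with \emph{linear} gains \cite{vegh-generalized,olver-vegh,dadush}, for separable quadratic costs on ordinary flows \cite{vegh-convex}, and for separable quadratic programs with Tardos-type constraints \cite{cui}. All of these have linear constraints. Our constraints are hyperbolic. Our dual objective is piecewise quadratic in the square roots of the prices, but it is in general not convex in them. We know of no earlier strongly polynomial algorithm for multi-hop routing with concentrated liquidity. Some restriction on the pools is necessary: already for parallel arcs with cubic costs, there is no strongly polynomial algorithm, even an approximate one \cite{hochbaum}.

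We borrow several ideas. Our transfer routine adapts the scaling method of \cite{vegh-concave}. Measuring progress by quantities that have become permanently large goes back to Orlin \cite{orlin}. Solving a trial linear system and measuring its error on cycles is from \cite{vegh-convex}. Skipping long stretches of a central path is in the spirit of \cite{vavasis-ye,dadush}. That square roots of prices linearize a pool is the basis of Uniswap v3 \cite{uniswap}. The main new ingredient is a formula that predicts the central path (Lemma~\ref{lemma:prediction}): up to a controlled factor, each price grows linearly and then freezes. It lets us list in advance all the scales at which something can happen, and skip the others.

Section~\ref{sec:background} sets up the problem. Section~\ref{sec:main-result} contains the algorithm and its analysis. Section~\ref{sec:example} gives examples, and Section~\ref{sec:discussion} states the limits of the result.

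\section{Background} \label{sec:background}
There are $n\geq2$ tokens, one of which is the \textit{target} $t$, and $N$ \textit{positions}. A position $e=\{i,j\}$ trades two distinct tokens and has liquidity $L_e>0$. Its virtual reserves $z_e=(z_{ei},z_{ej})$ lie on the arc
\begin{equation*}
    C_e\coloneqq\left\{z_e:\ z_{ei}z_{ej}=L_e^2,\quad a_{ev}\leq z_{ev}\leq b_{ev}\ \text{ for } v\in e\right\},
\end{equation*}
where $0<a_{ev}<b_{ev}<\infty$ and $a_{ei}b_{ej}=a_{ej}b_{ei}=L_e^2$. Parallel positions are allowed, and every token belongs to some position. The initial reserves are $z^0_e\in C_e$, and the trader owns $X_v\geq0$ of token $v$. After moving the reserves to $z$, the trader has the \textit{balance}
\begin{equation*}
    F_v(z)\coloneqq X_v+\sum_{e\ni v}\left(z^0_{ev}-z_{ev}\right).
\end{equation*}
As in \cite{angeris-routing}, only net balances are constrained. The \textit{routing problem} is
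\begin{equation} \label{eqn:problem}
    \text{maximize } F_t(z)\quad\text{subject to}\quad z_e\in C_e\ \text{ for all } e,\qquad F_v(z)\geq0\ \text{ for } v\neq t.
\end{equation}
Its input consists of the numbers $L_e$, $a_{ev}$, $b_{ev}$, $z^0_{ev}$ and $X_v$.

\begin{remark}
Each tick range of a Uniswap v3 pool with nonzero liquidity is a position. A v2 pool is a position whose arc is cut where a reserve exceeds the total supply of the token. If a fee leaves only the fraction $\gamma$ of the input, we use one position for each direction. For input token $i$, keep the part of the arc with $z_{ei}\geq z^0_{ei}$, divide the $i$-coordinate by $\gamma$, and divide $L_e$ by $\sqrt\gamma$. Here $\sqrt\gamma$ is treated as given, like the square-root prices of the pool. Treating the pieces of a pool as independent does not change the optimum, because cancelling opposite trades and filling ranges in order of price decreases no balance.
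\end{remark}

A \textit{price vector} is a vector $w\in\mathbb{R}^n_{>0}$. We always write $s_v\coloneqq\sqrt{w_v}$. The \textit{value} of $y$ units of $v$ is $w_vy$. The \textit{response} $z_e(w)$ is the unique point of $C_e$ of least value $w_iz_{ei}+w_jz_{ej}$, namely
\begin{equation} \label{eqn:response}
    z_{ej}(w)=\min\left\{b_{ej},\ \max\left\{a_{ej},\ L_es_i/s_j\right\}\right\}.
\end{equation}
Adapting the terminology of \cite{jiang}, we call a move along $C_e$ \textit{legitimate} if it goes toward $z_e(w)$ without passing it. The value is a strictly convex function of $z_{ej}$, so
\begin{equation} \label{eqn:legitimacy}
    \text{a legitimate move pays less value into the position than it takes out.}
\end{equation}
The \textit{surplus} of a token is $m_v(w)\coloneqq w_vF_v(z(w))$, and $m(w)\coloneqq\sum_{v\neq t}m_v(w)$.

We will use path decomposition in the following form. Suppose that each arc of an acyclic digraph turns a positive input at its tail into a positive output at its head. Regard the ratio of the two as a fixed gain. Then the flow is a sum of path flows, each going from a vertex with net outflow to a different vertex with net inflow.

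\section{Main result} \label{sec:main-result}
\subsection{The central path}
We first make every token purchasable at a prohibitive price. Put
\begin{equation*}
    \Omega\coloneqq1+\sum_vX_v+\sum_{e}\sum_{v\in e}b_{ev},\qquad r\coloneqq\max\Big\{2,\ \max_{e,\,v\in e}\frac{b_{ev}}{L_e}\Big\},\qquad A\coloneqq r^n.
\end{equation*}
For each $v\neq t$, add an \textit{auxiliary position} on $\{t,v\}$ with liquidity $8\Omega A$. Its reserve of $v$ ranges over $[4\Omega,8\Omega]$ and starts at $8\Omega$. Buying all of this stock, and trading nothing else, gives $F_v\geq4\Omega$ for all $v\neq t$. So the enlarged problem is strictly feasible.

\begin{lemma} \label{lemma:auxiliary}
    No optimal solution of the enlarged problem trades with an auxiliary position.
\end{lemma}
\begin{proof}
    Replacing $C_e$ by the convex set $C_e+\mathbb{R}^2_{\geq0}$ does not change the optimum. By strict feasibility, an optimal $z$ has multipliers $\nu\geq0$ with $\nu_t=1$ such that each $z_e$ has least $\nu$-value on $C_e$ and $\nu_vF_v(z)=0$ for $v\neq t$.

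    Suppose that the auxiliary position of $v$ is used. Then $\sqrt{\nu_v}>r^n$. One of the $n$ intervals $(r^k,r^{k+1}]$, $0\leq k<n$, contains no $\sqrt{\nu_u}$. The set $S=\{u:\sqrt{\nu_u}>r^{k+1}\}$ contains $v$ but not $t$. An original position $\{u,u'\}$ with $u\in S$ and $u'\notin S$ has $L_e\sqrt{\nu_{u'}/\nu_u}<L_e/r\leq a_{eu}$, so $z_{eu}=a_{eu}\leq z_{eu}^0$. A position inside $S$ has no larger $\nu$-value than initially. Hence every position contributes nonnegatively to $\sum_{u\in S}\nu_uF_u(z)$, and the auxiliary position of $v$ contributes positively. But this sum is zero.\qed
\end{proof}

From now on we work with the enlarged problem. Its number of positions, again called $N$, is at most three times the original one, and $n\leq N$. We fix
\begin{equation*}
    K\coloneqq100N.
\end{equation*}

The function $G(w)\coloneqq\max_z\sum_vw_vF_v(z)$, where $z$ ranges over $\prod_eC_e$, is convex with gradient $F(z(w))$. By strict feasibility, $G(w)-2\sum_{v\neq t}\ln w_v$ attains its minimum on $\{w_t=\lambda\}$ for each \textit{level} $\lambda>0$. A minimizer $w^\lambda$ satisfies
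\begin{equation*}
    w^\lambda_t=\lambda,\qquad m_v(w^\lambda)=2\quad\text{for all }v\neq t.
\end{equation*}
We call $\lambda\mapsto w^\lambda$ the \textit{central path} and put $z^\lambda\coloneqq z(w^\lambda)$. The point $z^\lambda$ is feasible. Every feasible $z$ has $\lambda F_t(z)\leq G(w^\lambda)$, so
\begin{equation} \label{eqn:gap}
    0\leq\mathrm{OPT}-F_t(z^\lambda)\leq2n/\lambda.
\end{equation}

The next two lemmas also hold if some arcs $C_e$ are single points.

\begin{lemma}[Comparison] \label{lemma:comparison}
    Let $w,w'$ be price vectors, and let $h=\max_uw'_u/w_u$ be attained at $v$. Then $m_v(w')\geq h\,m_v(w)$.
\end{lemma}
\begin{proof}
    We have $s'_u/s'_v\leq s_u/s_v$ for all $u$. By Eqn~\eqref{eqn:response}, $z_{ev}(w')\leq z_{ev}(w)$ for all $e\ni v$. Hence $F_v(z(w'))\geq F_v(z(w))$.\qed
\end{proof}

For two points of the central path, a maximal price ratio greater than $1$ can therefore be attained only at $t$. So $w^\lambda$ is unique, and
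\begin{equation} \label{eqn:monotone}
    1\leq w_v^{\lambda'}/w_v^\lambda\leq\lambda'/\lambda\qquad\text{for }\lambda\leq\lambda'.
\end{equation}
In particular, the path is continuous.

\begin{lemma}[Proximity] \label{lemma:proximity}
    If $z(w)$ and $z(w')$ are feasible and $w_t\leq w'_t$, then
    \begin{equation*}
        w_v\left|z_{ev}(w)-z_{ev}(w')\right|\leq m(w)+m(w')\qquad\text{for all $e$ and }v\in e.
    \end{equation*}
\end{lemma}
\begin{proof}
    View the move from $z(w)$ to $z(w')$ as a flow, with an arc $i\to j$ for each position that takes in $i$ and gives out $j$. By \eqref{eqn:legitimacy}, each arc strictly loses $w$-value and strictly gains $w'$-value. Thus $w'_j/w_j>w'_i/w_i$, so the flow is acyclic. Decompose it into paths.

    The net outflow of $v\neq t$ is at most $F_v(z(w))$. So the paths that do not start at $t$ start with total $w$-value at most $m(w)$. The net inflow of $v\neq t$ is at most $F_v(z(w'))$. So the paths that start at $t$ end, and hence start, with total $w'$-value at most $m(w')$. Since $w_t\leq w'_t$, they start with $w$-value at most $m(w')$. The $w$-value only decreases along a path, and the claim follows.\qed
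\end{proof}

The \textit{lower slack} and the \textit{upper slack} of $e$ at $v\in e$ are the functions
\begin{equation*}
    \lambda\mapsto w^\lambda_v\left(z^\lambda_{ev}-a_{ev}\right)\qquad\text{and}\qquad\lambda\mapsto w^\lambda_v\left(b_{ev}-z^\lambda_{ev}\right).
\end{equation*}
There are $4N$ slacks. By Lemma~\ref{lemma:proximity} and Eqn~\eqref{eqn:monotone}, any slack $\sigma$ at $v$ satisfies
\begin{equation} \label{eqn:slack}
    \sigma(\lambda)-4n\ \leq\ \sigma(\lambda')\ \leq\ \frac{w_v^{\lambda'}}{w_v^\lambda}\left(\sigma(\lambda)+4n\right)\qquad\text{for }\lambda\leq\lambda'.
\end{equation}
So a slack that has become large stays large.

\subsection{The transfer routine}
\begin{definition}[Snapshot and guess]
    A \emph{snapshot} at level $\lambda$ is a price vector $\hat w$ together with a feasible $\hat z$ such that, for all $v$ and $e\ni v$,
    \begin{equation*}
        \tfrac12w^\lambda_v\leq\hat w_v\leq2w^\lambda_v,\qquad w_v^\lambda\left|\hat z_{ev}-z^\lambda_{ev}\right|\leq6n.
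    \end{equation*}
    For $Q\geq1$, a \emph{$Q$-guess} is a price vector $\tilde w$ together with numbers $\bar z_{ev}$, not necessarily on the arcs, such that
    \begin{equation*}
        \tilde w_v\leq w^\lambda_v\leq Q\tilde w_v,\qquad w_v^\lambda\left|\bar z_{ev}-z^\lambda_{ev}\right|\leq Q.
    \end{equation*}
\end{definition}

\begin{lemma}[Transfer routine] \label{lemma:routine}
    From $\lambda$ and a $Q$-guess, a snapshot at level $\lambda$ can be computed in $\mathcal{O}(n^2N^2\log(KQ))$ operations. If $z_e^\lambda$ is given for some positions $e$, we can require $\hat z_e=z_e^\lambda$ for them.
\end{lemma}
\begin{proof}
    Cut each $C_e$ down to the subarc on which $|z_{ev}-\bar z_{ev}|\leq Q/\tilde w_v$ for both $v\in e$, or to the point $z_e^\lambda$ if that is given. The cut arc contains $z_e^\lambda$, which is therefore still the response to $w^\lambda$. In this proof, $a_{ev}$, $z(w)$ and $m_v(w)$ refer to the cut arcs.

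    \smallskip\noindent\textit{Invariants.}
    Define the \textit{ceilings} $\pi_v\coloneqq4Q\tilde w_v$ for $v\neq t$, and $\pi_t\coloneqq\lambda$. We maintain prices $w\leq\pi$ with $w_t=\lambda$, and reserves $z$ on the cut arcs. The routine runs in phases with a scale $\Delta$. The scale starts at the least power of two that is at least $8KQ^2$, and is halved down to $1$. Put $\delta\coloneqq\Delta/K$. Let $\tau_v$ be the number of the form $2^k/(K\pi_v)$, $k\in\mathbb{Z}$, with $\delta/2<w_v\tau_v\leq\delta$. Between rounds we require:
    \begin{enumerate}[label=(I\arabic*), leftmargin=*]
        \item $z_{ev}-\tau_v\leq z_{ev}(w)$ for all $e$ and $v\in e$;
        \item each $v\neq t$ has $w_v=\pi_v$ or $w_vF_v(z)\geq1.5\Delta$.
    \end{enumerate}
    By \eqref{eqn:legitimacy}, (I1) implies
    \begin{equation} \label{eqn:lazy}
        w_v\left|z_{ev}-z_{ev}(w)\right|\leq\delta,\qquad\left|w_vF_v(z)-m_v(w)\right|\leq N\delta=\Delta/100.
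    \end{equation}
    A \textit{donor} is a token $v\neq t$ with $w_vF_v(z)>3\Delta$. The \textit{receivers} are $t$ and the tokens with $w_vF_v(z)\leq2\Delta$. A phase ends when there is no donor.

    Start with $w=\pi$ and with each $z_e$ at an end of its cut arc. The $v$-width of a cut arc has $\pi$-value at most $8Q^2\leq\delta=\pi_v\tau_v$, so the invariants hold. Also $\pi_vF_v(z)\leq8Q+8NQ^2\leq\Delta$ for $v\neq t$, so the first phase has no donor.

    \smallskip\noindent\textit{A round.}
    Choose a donor $v_0$ and put $S=\{v_0\}$. Keeping $z$ and $\tau$ fixed, lower the prices in $S$ continuously at a common relative rate. Whenever a position $e=\{u,v\}$ with $u\in S$ and $v\notin S$ satisfies
    \begin{equation} \label{eqn:tight}
        z_{ev}-\tau_v>a_{ev}\qquad\text{and}\qquad\frac{w_u}{w_v}=\left(\frac{z_{ev}-\tau_v}{L_e}\right)^2,
    \end{equation}
    add $v$ to $S$, with $e$ as its tree edge. By Eqn~\eqref{eqn:response}, (I1) is preserved, and $z_{ev}(w)=z_{ev}-\tau_v$ holds on this tree edge from then on. Stop as soon as a receiver joins $S$ or $w_{v_0}$ has fallen by $5\%$.

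    If a receiver has joined, let $v_0,v_1,\ldots,v_k$ be the tree path to it, and make a \textit{transfer}. From the $\ell$-th position of the path, take out an integer multiple of $\tau_{v_\ell}/K$ units of $v_\ell$ whose value $x_\ell$ satisfies
    \begin{equation*}
        \frac\delta4-\frac{\ell\delta}{K}<x_\ell\leq\frac\delta4-\frac{(\ell-1)\delta}K,
    \end{equation*}
    and pay the required amount of $v_{\ell-1}$. Since $w_{v_\ell}\tau_{v_\ell}>0.95\,\delta/2$, these moves are legitimate, so they preserve (I1). The $\ell$-th payment has value at most $x_\ell$. Hence the donor loses value at most $0.25\delta$, no intermediate balance decreases, and the receiver gains value at least $0.24\delta$.

    Finally update the $\tau_v$, which can only increase. Only non-receivers had their prices lowered, by at most $5\%$, so (I2) is preserved. A round has at most $n$ events and costs $\mathcal{O}(nN)$ operations.

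    \smallskip\noindent\textit{A new phase.}
    Halving $\Delta$ halves every $\tau_v$. Wherever (I1) now fails, decrease $z_{ev}$ by the new $\tau_v$, moving along the arc. This is legitimate, restores (I1), and changes each $w_vF_v(z)$ by at most $\Delta/100$. Afterwards, for every $v\neq t$,
    \begin{equation} \label{eqn:phase-start}
        w_vF_v(z)\leq7\Delta,\qquad\text{and}\qquad w_v=\pi_v\ \text{ or }\ w_vF_v(z)\geq2.5\Delta.
    \end{equation}

    \smallskip\noindent\textit{Rounds without a transfer.}
    We claim that $w\geq w^\lambda/2$ between rounds. Otherwise $h=\max_vw_v^\lambda/w_v>2$ is attained at some $v\neq t$ with $w_v<\pi_v$. Then $m_v(w)\geq1$ by (I2) and Eqn~\eqref{eqn:lazy}, and Lemma~\ref{lemma:comparison} gives $2\geq h$, a contradiction. So $w_v\geq\pi_v/(8Q)$ throughout. Hence at most $\mathcal{O}(n\log(KQ))$ rounds in all end without a transfer.

    \smallskip\noindent\textit{Rounds with a transfer.}
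    Fix a phase. Let $\phi_v$ be an increasing concave function with $\phi_v'(y)=\pi_v$ for $y\leq2.5\Delta/\pi_v$ and $\phi'_v(y)=2.5\Delta/y$ for larger $y$. Put
    \begin{equation*}
        \Phi(z)\coloneqq\lambda F_t(z)+\sum_{v\neq t}\phi_v(F_v(z)).
    \end{equation*}
    During a transfer, the donor's balance has value at least $2.8\Delta$, so $\phi'_{v_0}\leq0.9w_{v_0}$ there. If $v_k\neq t$, its balance has value at most $2.5\Delta$, so $\phi'_{v_k}\geq w_{v_k}$ there. Thus every transfer raises $\Phi$ by at least $0.24\delta-0.225\delta>\delta/100$.

    Let $w,z$ be as in \eqref{eqn:phase-start}. The function $\phi_v(y)-w_vy$ is maximal at $y=2.5\Delta/w_v$. If $w_vF_v(z)<2.5\Delta$, then $w_v=\pi_v$, and the function is also maximal at $F_v(z)$. Otherwise its value at $F_v(z)$ is within $4.5\Delta$ of the maximum, because $\phi_v$ increases. So for every $z'$ on the cut arcs,
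    \begin{equation*}
        \Phi(z')-\Phi(z)\leq4.5n\Delta+\sum_vw_v\left(F_v(z')-F_v(z)\right)\leq4.5n\Delta+N\delta.
    \end{equation*}
    The last step holds because the sum is largest for $z'=z(w)$, where Eqn~\eqref{eqn:lazy} applies. Hence each of the $\mathcal{O}(\log(KQ))$ phases has $\mathcal{O}(nN)$ transfers.

    \smallskip\noindent\textit{The output.}
    At the end $\Delta=1$ and $m_v(w)\leq3.01$ for $v\neq t$. Lemma~\ref{lemma:comparison} gives $w\leq2w^\lambda$. So $w_v<\pi_v$ for $v\neq t$, and by (I2) and Eqn~\eqref{eqn:lazy} both $z$ and $z(w)$ are feasible. By Lemma~\ref{lemma:proximity} and Eqn~\eqref{eqn:lazy},
    $w_v^\lambda|z_{ev}-z^\lambda_{ev}|\leq2n+3.01n+2\delta\leq6n$. Thus $(w,z)$ is a snapshot.\qed
\end{proof}

A first guess is available at the level
\begin{equation*}
    \lambda_{\mathrm{init}}\coloneqq1/(4A^2\Omega).
\end{equation*}
Let $w$ be the central point at this level, and let $v\neq t$. Since $F_v\leq5\Omega$ always, $w_v\geq2/(5\Omega)$. If $w_v>1/\Omega$, then $s_v/s_t>2A$, so the auxiliary position is sold out and $F_v\geq3\Omega$. This contradicts $m_v(w)=2$. Hence all prices are at most $1/\Omega$, and $w_v(b_{ev}-a_{ev})\leq4$ for all $e$ and $v\in e$. Therefore $\tilde w_t=\lambda_{\mathrm{init}}$, $\tilde w_v=1/(4\Omega)$ for $v\neq t$, and $\bar z=z^0$ form a $4$-guess.

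\subsection{Predicting the path} \label{sec:prediction}
The algorithm proceeds in \textit{stages}. Each stage opens with a snapshot, and the levels of these snapshots increase. Evaluating a slack $\sigma$ at a snapshot gives an \textit{estimate} $\hat\sigma$ with
\begin{equation} \label{eqn:estimate}
    \hat\sigma/2-6n\leq\sigma(\lambda)\leq2\hat\sigma+6n.
\end{equation}
The \textit{record} of a slack is its largest estimate over the opening snapshots so far, including the current one.

Fix a stage, with opening snapshot $(\hat w,\hat z)$ at level $\lambda_0$. There are $4N$ records, so we can choose
\begin{equation*}
    \theta\in\left\{K^{3k+1}:0\leq k\leq4N\right\}
\end{equation*}
such that no record lies in $(\theta,K^3\theta]$. Call a slack \textit{small} if its record is at most $\theta$, and \textit{large} otherwise. Put
\begin{equation*}
    R\coloneqq8\theta,\qquad Q\coloneqq K^3R,\qquad W\coloneqq Q^4.
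\end{equation*}
The logarithms of these numbers are $\mathcal{O}(N\log N)$. By Eqns~\eqref{eqn:slack} and \eqref{eqn:estimate}, a small slack is at most $3\theta$ at $\lambda_0$. A large slack is at least $K^3\theta/2-10n\geq2K^2R$ at every level $\lambda\geq\lambda_0$.

We divide the positions into three classes.
\begin{itemize}
    \item A position is \textit{idle} if both of its lower slacks are small.
    \item It is \textit{active} if its lower and upper slacks at one of its tokens are both large. Then $z_e^\lambda$ is interior to $C_e$ for all $\lambda\geq\lambda_0$.
    \item Otherwise it is \textit{one-sided}. It then has a token at which the lower slack is large and the upper slack is small. We fix such a token as its \textit{head} and call the other its \textit{tail}.
\end{itemize}
The \textit{watched} slacks are the lower slacks of idle positions and the upper slacks at the heads of one-sided positions. All of them are small. A level $\lambda\geq\lambda_0$ is \textit{quiet} if every watched slack is at most $R$ there. In particular, $\lambda_0$ is quiet. When a quiet level is understood, we write $w,z$ for $w^\lambda,z^\lambda$.

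Next we define a \textit{trial point} $\bar z$, which depends only on the classification. For an idle position, put $\bar z_{ev}=a_{ev}$ at both tokens. For a one-sided position, put $\bar z_{ev}=b_{ev}$ at the head and $\bar z_{ev}=a_{ev}$ at the tail. Choose a root in each connected component of the graph formed by all tokens and the active positions, with $t$ as the root of its component. Let
\begin{equation*}
    B_v\coloneqq X_v+\sum_{e\ni v}z^0_{ev}-\sum_{e\ni v\text{ not active}}\bar z_{ev}.
\end{equation*}
Solve the linear system
\begin{equation} \label{eqn:trial}
    \bar s_v=1\ \text{ at the roots},\qquad B_v\bar s_v=\sum_{e=\{v,u\}\text{ active}}L_e\bar s_u\ \text{ at the other tokens},
\end{equation}
and put $\bar z_{ev}=L_e\bar s_u/\bar s_v$ for each active $e=\{v,u\}$.

\begin{lemma}[Trial point] \label{lemma:trial}
    System \eqref{eqn:trial} has a unique solution, and it is positive. At every quiet level, $w_v|\bar z_{ev}-z_{ev}|\leq KR$ for all $e$ and $v\in e$. If $e$ is not idle, then $\bar z_e\in C_e$.
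\end{lemma}
\begin{proof}
    Fix a quiet level. For a position that is not active, the bound holds with $R$ in place of $KR$. At the tail of a one-sided position this follows from \eqref{eqn:legitimacy}, and elsewhere it is the definition of quiet.

    For an active $e=\{v,u\}$, put $D_e\coloneqq L_es_us_v=w_vz_{ev}=w_uz_{eu}\geq2K^2R$. Consider a component with root $o$, and substitute $\bar s_v=\xi_vs_v/s_o$. The equation at $v\neq o$ becomes
    \begin{equation*}
        \sum_{e=\{v,u\}\text{ active}}D_e(\xi_v-\xi_u)=-d_v\xi_v,
    \end{equation*}
    where
    \begin{equation*}
        d_v\coloneqq w_vB_v-\sum_{e\ni v\text{ active}}D_e=2+\sum_{e\ni v\text{ not active}}w_v(z_{ev}-\bar z_{ev}).
    \end{equation*}
    Thus $\|d\|_1\leq2n+2NR\leq KR/25$. The numbers $D_e(\xi_v-\xi_u)$ form an acyclic flow with unit gains. Each path in its decomposition has an end other than $o$, so
    \begin{equation*}
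        D_e|\xi_v-\xi_u|\leq\|d\|_1\|\xi\|_\infty.
    \end{equation*}
    Summing along a path from $o$ gives $|\xi_v-\xi_o|\leq\|\xi\|_\infty/10$ for all $v$. For $\xi_o=0$ this forces $\xi=0$, so the system is nonsingular. For $\xi_o=1$ it gives $|\xi_v-1|\leq1/9$, and then
    \begin{equation*}
        w_v|\bar z_{ev}-z_{ev}|=D_e|\xi_u-\xi_v|/\xi_v\leq KR.
    \end{equation*}
    The two large slacks of $e$ exceed $KR$, so $\bar z_e\in C_e$.\qed
\end{proof}

Form a digraph on the tokens. It has an arc in each direction for every active position, and an arc from tail to head for every one-sided position. For an arc $\alpha:i\to j$ coming from $e$, define its \textit{rate}, and at a quiet level its \textit{depth} and \textit{flow}, by
\begin{equation*}
    \rho_\alpha\coloneqq\bar z_{ej}/L_e,\qquad D_\alpha\coloneqq w_j\bar z_{ej},\qquad x_\alpha\coloneqq w_j(\bar z_{ej}-z_{ej}).
\end{equation*}
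By Lemma~\ref{lemma:trial}, $D_\alpha\geq K^2R$ and $|x_\alpha|\leq KR\leq D_\alpha/K$. Call $\alpha$ \textit{used} if $x_\alpha>0$. A position that is not idle either has $z_e=\bar z_e$ or has exactly one used arc. Since $z_{ej}>a_{ej}$, Eqn~\eqref{eqn:response} gives
\begin{equation} \label{eqn:arc}
    \frac{s_i}{s_j}\geq\rho_\alpha\left(1-\frac{x_\alpha}{D_\alpha}\right),\qquad\text{with equality if $\alpha$ is used.}
\end{equation}
For a used arc, $w_iz_{ei}=w_jz_{ej}$, so its input has the value
\begin{equation*}
    y_\alpha\coloneqq w_i(z_{ei}-\bar z_{ei})=x_\alpha(1-x_\alpha/D_\alpha).
\end{equation*}
Put $\beta_v\coloneqq F_v(\bar z)$ for $v\neq t$, and $\beta_t\coloneqq0$. For $v\neq t$, the equation $m_v(w)=2$ reads
\begin{equation} \label{eqn:conservation}
    2=w_v\beta_v+\sum_{\substack{\alpha\text{ used}\\ \text{into }v}}x_\alpha-\sum_{\substack{\alpha\text{ used}\\ \text{out of }v}}y_\alpha-\sum_{e\ni v\text{ idle}}w_v(z_{ev}-a_{ev}).
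\end{equation}

The trial point can be wrong by leaving a nonzero balance $\beta_v$, or by leaving an arbitrage cycle. We charge each such cycle to its shallowest arc. Let $\hat D_\alpha\coloneqq\hat w_j\bar z_{ej}$ be the depth in the opening snapshot. Consider the closed walks that contain $\alpha$, have at most $n$ arcs, and use only arcs $\alpha'$ with $\hat D_{\alpha'}\geq\hat D_\alpha$. Let $1+\eta_\alpha$ be the largest product of rates along such a walk, with $\eta_\alpha\coloneqq0$ if no product exceeds $1$. The \textit{error} at $v$ is
\begin{equation*}
    \omega_v\coloneqq|\beta_v|+\sum_{\alpha\text{ into }v}\eta_\alpha\bar z_{e(\alpha)v},
\end{equation*}
where $e(\alpha)$ is the position of $\alpha$. It does not depend on the level. Call a used arc \textit{light} if $x_\alpha\leq\eta_\alpha D_\alpha$, and \textit{heavy} otherwise. By definition,
\begin{equation} \label{eqn:light}
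    w_v|\beta_v|+\sum_{\alpha\text{ light, into }v}x_\alpha\leq w_v\omega_v.
\end{equation}

\begin{lemma}[Cycle lemma] \label{lemma:cycle}
    At every quiet level, the heavy arcs form an acyclic digraph, and $w_v\omega_v\leq Q/2$ for all $v$.
\end{lemma}
\begin{proof}
    Take a simple cycle of used arcs, and let $\alpha$ minimize $\hat D$ on it. Multiplying the equalities \eqref{eqn:arc} around the cycle gives $1+\eta_\alpha\geq(1-x_\alpha/D_\alpha)^{-1}\geq1+x_\alpha/D_\alpha$. So $\alpha$ is light, which proves the first claim.

    Now let $\eta_\alpha>0$, and take a closed walk attaining it. For an arc $\alpha':i'\to j'$ of the walk, put $f_{\alpha'}\coloneqq s_{i'}/(\rho_{\alpha'}s_{j'})$. By Eqn~\eqref{eqn:arc},
    \begin{equation*}
        f_{\alpha'}\geq1-\frac{KR}{D_{\alpha'}}\geq1-\frac1K,\qquad\prod_{\alpha'}f_{\alpha'}=\frac1{1+\eta_\alpha}<1.
    \end{equation*}
    Since $(1-1/K)^n\geq0.99$, the product over any part of the walk lies in $[0.99,1/0.99]$. So for two tokens $u,v$ of the walk, $s_u/s_v$ is within a factor $1/0.99$ of a number that does not depend on the quiet level. Hence the values of $D_{\alpha'}/D_\alpha$ at two quiet levels differ by a factor of at most $2$. At $\lambda_0$ this ratio is at least $1/4$, because $\hat D_{\alpha'}\geq\hat D_\alpha$. Thus $D_{\alpha'}\geq D_\alpha/8$ at every quiet level, and
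    \begin{equation*}
        \frac1{1+\eta_\alpha}\geq1-\frac{8nKR}{D_\alpha}\geq\frac12.
    \end{equation*}
    It follows that $\eta_\alpha D_\alpha\leq16nKR\leq K^2R$. By Lemma~\ref{lemma:trial}, $w_v|\beta_v|\leq2+NKR\leq K^2R$. At most $N$ arcs enter $v$, so $w_v\omega_v\leq(N+1)K^2R\leq Q/2$.\qed
\end{proof}

Let $g(u,v)$ be the least value of $\prod\rho_\alpha^{-2}$ over the walks from $u$ to $v$ with at most $n$ arcs. The empty walk counts as $1$, and $g(u,v)=\infty$ if there is no walk. Define
\begin{equation*}
    g_v\coloneqq g(t,v),\qquad c_v\coloneqq\min_{u:\,\omega_u>0}\frac{g(u,v)}{\omega_u},\qquad\tilde w^\lambda_v\coloneqq\min\{\lambda g_v,\ c_v\},
\end{equation*}
where an empty minimum is $\infty$. All $\eta_\alpha$ and $g(u,v)$ are computed by the Bellman--Ford recursion with products in place of sums.

\begin{lemma}[Price prediction] \label{lemma:prediction}
    At every quiet level $\lambda$,
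    \begin{equation*}
        \tilde w_v^\lambda\leq w_v^\lambda\leq Q\tilde w_v^\lambda\qquad\text{for all }v.
    \end{equation*}
    Consequently $(\tilde w^\lambda,\bar z)$ is a $Q$-guess.
\end{lemma}
\begin{proof}
    By Eqn~\eqref{eqn:arc}, $w_v\leq2g(u,v)w_u$ for all $u,v$. Taking $u=t$ gives $w_v\leq2\lambda g_v$. By Lemma~\ref{lemma:cycle}, also $w_v\leq Qc_v$.

    For the lower bound, walk backward from $v$ along heavy arcs. Stop at a token $u$ that is $t$ or has no entering heavy arc. By Lemma~\ref{lemma:cycle}, this takes fewer than $n$ steps. A used arc $i\to j$ has $w_j\geq\rho_\alpha^{-2}w_i$, so $w_v\geq g(u,v)w_u$. If $u=t$, then $w_v\geq\lambda g_v$. Otherwise Eqns~\eqref{eqn:conservation} and \eqref{eqn:light} give $w_u\omega_u\geq2$, so $w_v\geq c_v$. The last claim follows from Lemma~\ref{lemma:trial}.\qed
\end{proof}

We can now list the scales at which a watched slack may grow. Put
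\begin{equation*}
    U_e(w)\coloneqq\min_{z_e\in C_e}\sum_{v\in e}w_v(z_{ev}-a_{ev})>0.
\end{equation*}
This function is monotone and positively homogeneous in $w$. The \textit{critical levels} are $\lambda_0$ and the following numbers, where $(u,v)$ runs over both orderings of the tokens of each position $e$:
\begin{enumerate}[label=(C\arabic*), leftmargin=*]
    \item $c_v/g_v$;
    \item $\chi^2c_v/(L_e^2g_u)$, for $\chi\in\{a_{ev},b_{ev},\bar z_{ev}\}$;
    \item $1/(L_e^2g_uc_v)$;
    \item $1/\left(g_u(b_{eu}-a_{eu})\right)$;
    \item $1/U_e(g)$.
\end{enumerate}
Expressions that involve an infinite quantity are omitted. There are $\mathcal{O}(N)$ critical levels. No square root has to be extracted in (C5), because $\sqrt{g_v}$ is a product of numbers $1/\rho_\alpha$. A level is \textit{regular} if it lies in no interval $(c/W,cW)$ with $c$ critical.

\begin{lemma}[Skipping lemma] \label{lemma:skipping}
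    Suppose that all levels in $J=[\lambda_1,\lambda_2]$ are quiet and regular. Then every watched slack satisfies
    \begin{equation*}
        \sigma(\lambda_2)\leq2\sigma(\lambda_1)+K,
    \end{equation*}
    however large $\lambda_2/\lambda_1$ is.
\end{lemma}
\begin{proof}
    For each critical level $c$, either $J\subseteq(0,c/W]$ or $J\subseteq[cW,\infty)$. Call $v$ \textit{moving} if $\lambda g_v<c_v$, and \textit{frozen} otherwise. By (C1), this does not depend on $\lambda\in J$. The target is moving, since $\lambda g_t\leq\lambda=w_t\leq Qc_t$ and $Q<W$. A moving token has $\lambda g_v\leq c_v/W$ and $\omega_v\leq1/c_v$, so
    \begin{equation} \label{eqn:moving}
        w_v\omega_v\leq Q/W\leq1/Q.
    \end{equation}

    \smallskip\noindent\textit{Crossing positions.}
    Call $e=\{u,v\}$ \textit{crossing} if $u$ is moving and $v$ is frozen, and put $\zeta\coloneqq L_es_u/s_v$. By Lemma~\ref{lemma:prediction}, $\zeta^2$ is within a factor $Q$ of $L_e^2\lambda g_u/c_v$. By (C2), for each $\chi\in\{a_{ev},b_{ev},\bar z_{ev}\}$,
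    \begin{equation} \label{eqn:dichotomy}
        \zeta\geq2\chi\ \text{ throughout }J\qquad\text{or}\qquad\zeta\leq\chi/2\ \text{ throughout }J.
    \end{equation}
    If $e$ had a used arc, Eqn~\eqref{eqn:arc} would put $\zeta$ within a factor $(1-1/K)^{-1}$ of $\bar z_{ev}$. So no used arc joins a moving token and a frozen token. In particular, if $e$ is not idle, then $z_e=\bar z_e$ throughout $J$.

    If $e$ is idle, \eqref{eqn:dichotomy} leaves two cases. In the first, $z_e$ stays at one end of $C_e$ throughout $J$. Its lower slack at $u$ is then $0$ or $w_u(b_{eu}-a_{eu})$. In the latter event, $\lambda g_u(b_{eu}-a_{eu})\leq R<W$. By (C4) this number is at most $1/W$, so the slack is at most $Q/W$.

    In the second case, $2a_{ev}\leq\zeta=z_{ev}\leq b_{ev}/2$ throughout $J$. Then $w_vz_{ev}\leq2R$, so
    \begin{equation*}
        L_e^2\lambda g_uc_v\leq L_e^2w_uw_v=(w_vz_{ev})^2\leq4R^2<W.
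    \end{equation*}
    By (C3), the left side is at most $1/W$. Hence $w_uz_{eu}=w_vz_{ev}\leq Q/\sqrt W=1/Q$.

    \smallskip\noindent\textit{Slacks at frozen tokens.}
    Let the frozen token $v$ maximize $h=w_v^{\lambda_2}/w_v^{\lambda_1}$ among frozen tokens. If $e$ joins $v$ to a frozen token, then $z_{ev}^{\lambda_2}\leq z_{ev}^{\lambda_1}$ by Eqn~\eqref{eqn:response}. If $e\ni v$ is crossing, then either $z_e$ is constant on $J$ or $w_v^{\lambda_2}z_{ev}^{\lambda_2}\leq1/Q$. Since $v\neq t$,
    \begin{equation*}
        2=m_v(w^{\lambda_2})\geq h\,m_v(w^{\lambda_1})-N/Q=2h-N/Q.
    \end{equation*}
    So $h\leq2$. By Eqn~\eqref{eqn:slack}, the claim holds for every slack at a frozen token.

    \smallskip\noindent\textit{Slacks at moving tokens.}
    We show that the watched ones are at most $K$. Let $e$ be idle with both tokens moving. Its lower slacks sum to $U_e(w)\leq2R$, and $\lambda U_e(g)\leq U_e(w)\leq Q\lambda U_e(g)$. By (C5), $U_e(w)\leq Q/W$. Together with the crossing case, every lower slack of an idle position at a moving token is at most $1/Q$.

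    The remaining watched slacks are flows $x_\alpha$ of arcs with a moving head. We may assume that $\alpha$ is used, so its tail is moving too. If $\alpha$ is light, then $x_\alpha\leq1/Q$ by Eqns~\eqref{eqn:light} and \eqref{eqn:moving}. The heavy arcs between moving tokens form an acyclic flow with inputs $y_\alpha$ and outputs $x_\alpha$. By Eqns~\eqref{eqn:conservation}, \eqref{eqn:light} and \eqref{eqn:moving}, the absolute values of its net inflows at the tokens other than $t$ sum to at most
    \begin{equation*}
        2n+2n/Q+2N/Q\leq2n+1.
    \end{equation*}
    Every path in its decomposition has an end other than $t$, and the amount carried changes along the path by a factor of at most $1/0.99$. So each heavy arc has $x_\alpha\leq2(2n+1)\leq K$.\qed
\end{proof}

\subsection{The algorithm}
The \textit{test levels} of a stage are the numbers $2^kc\geq\lambda_0$, where $c$ is critical and $k$ is an integer with $|k|\leq\lceil\log_2W\rceil$. The smallest one is $\lambda_0$. The \textit{multi-hop transfer algorithm} is the following.
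\begin{enumerate}
    \item Add the auxiliary positions and compute a snapshot at $\lambda_{\mathrm{init}}$.
    \item Open a stage with the current snapshot. Update the records, choose $\theta$, and compute $\bar z$, the numbers $g_v$ and $c_v$, and the test levels.
    \item Go through the test levels $\lambda>\lambda_0$ in increasing order. At each, run the transfer routine on $(\tilde w^\lambda,\bar z)$. As soon as the estimate of a watched slack exceeds $\theta$, return to Step 2 with that snapshot.
    \item If this never happens, let $M\coloneqq\{v:c_v=\infty\}$. For a position with a token $v\in M$, let $z_e^*$ be the point of $C_e$ with $z^*_{ev}=\bar z_{ev}$. Run the transfer routine at the last test level, holding the positions with exactly one token in $M$ fixed at $z_e^*$. For positions with no token in $M$, take $z_e^*$ from the resulting snapshot. Output $z^*$.
\end{enumerate}

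\begin{theorem}[Exact routing] \label{thm:main}
    The multi-hop transfer algorithm returns an optimal solution of the routing problem \eqref{eqn:problem} after $\mathcal{O}(n^2N^7\log^2N)$ arithmetic operations and comparisons. For rational input, all numbers that it computes are rational, with bit length polynomial in that of the input.
\end{theorem}
\begin{proof}
    \textit{The guesses are valid.}
    Let $\lambda$ be a test level at which we have a snapshot whose watched estimates are all at most $\theta$. This holds for $\lambda_0$. By Eqn~\eqref{eqn:estimate}, the watched slacks are at most $3\theta$ at $\lambda$. Let $\lambda^+$ be the next test level, or $\infty$ if there is none.

    If $\lambda^+\leq2\lambda$, then by Eqns~\eqref{eqn:monotone} and \eqref{eqn:slack} the watched slacks at $\lambda^+$ are at most $2(3\theta+4n)<R$. So $\lambda^+$ is quiet.

    Let $\lambda^+>2\lambda$. Each interval $(c/W,cW)$ is covered by intervals $[2^kc,2^{k+1}c]$ whose ends are test levels or lie below $\lambda_0$. If one of them met $(\lambda,\lambda^+)$, it would contain it, which is impossible. So all levels from $\lambda$ to $\lambda^+$ are regular. As long as they stay quiet, Lemma~\ref{lemma:skipping} bounds the watched slacks by $6\theta+K\leq7\theta<R$. By continuity, they are all quiet.

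    By induction, Step 3 visits only quiet levels, so Lemma~\ref{lemma:prediction} justifies every call of the routine. Moreover, if Step 4 is reached, then all levels from the last test level $\lambda_1$ onward are quiet and regular.

    \smallskip\noindent\textit{The output is optimal.}
    On $[\lambda_1,\infty)$, the moving tokens are exactly those of $M$. So $t\in M$. For $v\in M$ we have $w_v^\lambda\to\infty$, and Lemma~\ref{lemma:trial} gives $z_{ev}^\lambda\to\bar z_{ev}$. Thus for every position with a token in $M$, the point $z^*_e$ is well defined and equals $\lim z^\lambda_e$. Consequently $F_v(z^*)=\lim2/w_v^\lambda=0$ for $v\in M\setminus\{t\}$, and $F_t(z^*)=\mathrm{OPT}$ by Eqn~\eqref{eqn:gap}.

    The prices outside $M$ stay bounded. For a crossing position, therefore, $\zeta\to\infty$, and \eqref{eqn:dichotomy} shows that $z_e^\lambda$ is constant for $\lambda\geq\lambda_1$. So $z_e^*=z_e^{\lambda_1}$, and Lemma~\ref{lemma:routine} allows us to hold this position fixed. For $v\notin M$, $F_v(z^*)$ equals the balance in the final snapshot, which is nonnegative. Hence $z^*$ is optimal. By Lemma~\ref{lemma:auxiliary}, it solves the original problem.

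    \smallskip\noindent\textit{The number of operations.}
    Every stage but the last lifts one of the $4N$ records above one of the $4N+1$ possible values of $\theta$. Records never decrease, so there are $\mathcal{O}(N^2)$ stages. A stage has $\mathcal{O}(N\log W)=\mathcal{O}(N^2\log N)$ test levels. By Lemma~\ref{lemma:routine}, each costs $\mathcal{O}(n^2N^3\log N)$ operations. This dominates the cost of Step 2, and the bound follows.

    \smallskip\noindent\textit{The size of the numbers.}
    Write each computed number as a quotient of two integer polynomials in the input numbers. Its \textit{size} is the larger of their degrees plus $\log_2$ of the larger of their sums of absolute coefficients. The result of an operation has size at most one more than the sum of the sizes of its operands. It suffices to bound all sizes by a polynomial in $N$.

    The trial point depends only on the input and the classification. It has polynomial size by Cramer's rule, and so do the intermediate numbers of fraction-free elimination \cite{edmonds}. The same follows for $\eta_\alpha$, $\omega_v$, $g_v$, $c_v$ and (C1)--(C5). These bounds are uniform over the stages, because snapshots enter these numbers only through the outcomes of comparisons. Every test level is $\lambda_{\mathrm{init}}$, or one of (C1)--(C5) from some stage, times a power of two with polynomially bounded exponent. So the routine always receives input of polynomial size.

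    Within the routine, the $\tau_v$ have polynomial size. A position is updated by subtracting a multiple $k\tau_v/K$, $0\leq k\leq K$, from one reserve and dividing $L_e^2$ by the result. This adds only a polynomial to its size. By Eqn~\eqref{eqn:tight}, each new price is one old price, possibly times $0.95$, times fewer than $n$ factors $((z_{ev}-\tau_v)/L_e)^{\pm2}$. So the largest size of a price also grows only additively in each of the polynomially many rounds.\qed
\end{proof}

Constant-sum AMMs, which the strong concavity assumption of \cite{jiang-wen} excludes, can be included too. A \textit{limit order} sells up to $q$ units of a token $j$, giving $p^2$ units for each unit of a token $i$. It is specified by $p,q>0$. A constant-sum AMM is a pair of limit orders.

\begin{corollary} \label{cor:orders}
    Exact routing through positions and limit orders is strongly polynomial.
\end{corollary}
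\begin{proof}
    Replace each order by a position with $L_e=q/(p\epsilon)$, $a_{ej}=L_ep$ and $b_{ej}=z^0_{ej}=L_ep(1+\epsilon)$. This position sells up to $q$ units, at marginal rates between $p^2$ and $p^2(1+\epsilon)^2$. So the optimum does not decrease.

    Run the algorithm with $\epsilon$ as a symbol, and decide each comparison as for all sufficiently small $\epsilon>0$. By the size bound above, all numbers are rational functions of $\epsilon$ with polynomial degree and coefficients of polynomial size. Each operation on them costs polynomially many ordinary operations. The run is finite, so it agrees with the actual run for all sufficiently small $\epsilon$. The trades $z^0-z^*$ are bounded rational functions, so we can compute their limits as $\epsilon\to0$. The limiting trades are feasible for the original market and yield at least its optimum.\qed
\end{proof}

\begin{remark}
    With limit orders only, this is the maximum generalized flow problem, with gains specified by their square roots. Strong polynomiality of generalized flow maximization was itself a long-standing question, settled in \cite{vegh-generalized}.
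\end{remark}

\section{Example} \label{sec:example}
We illustrate system \eqref{eqn:trial} on tokens $1,2,t$. Each pair has one position, with liquidity $100$ and initial reserves $(100,100)$. The trader sells $X_1=100$. If the ranges are wide, all three positions are interior at the optimum, and the system is
\begin{equation*}
    300\bar s_1=100+100\bar s_2,\qquad200\bar s_2=100+100\bar s_1.
\end{equation*}
Thus $(\bar s_1,\bar s_2)=(3/5,4/5)$, and the output is $40+20=60$.

Now restrict the direct position $e=\{1,t\}$ to $z_{et}\geq80$. It sells out after taking $25$ units, and the first equation becomes $175\bar s_1=100\bar s_2$. Thus $(\bar s_1,\bar s_2)=(2/5,7/10)$, and the output is $20+30=50$. In general there are exponentially many such patterns, and the task of the algorithm is to find the right one.

The restriction on the type of pool cannot be dropped. Sell one unit through a weighted pool with trading function $1-(1+x)^{-2}$, in parallel with a constant-sum pool of rate $1$. The unique optimum sends $\sqrt[3]2-1$ to the weighted pool. No finite number of arithmetic operations and square roots produces this number from rational data.

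\section{Discussion} \label{sec:discussion}
We have shown that the cost of routing across constant-product and concentrated-liquidity pools is bounded in terms of the numbers of tokens and tick ranges alone. This holds for any number of hops, and the route is exact.

The result concerns the complexity of the problem. It says nothing about the number of rounds of the original one-hop algorithm. Our algorithm reads the tick data, whereas that algorithm needs only quotes, and fixed gas fees per pool are outside our model. We have not implemented the algorithm, and its worst-case bound is far too large for use on-chain.

Much of the exponent comes from restarting the transfer routine at every test level, and from the pigeonhole choice of $\theta$. It would be interesting to know whether the bound can be brought near that of \cite{olver-vegh} for linear gains.

\end{document}
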